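\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hG}{\widehat{\Gamma}}
\newcommand{\hM}{\widehat{\mathcal{M}}}

\title{Worst-case optimality of the operator conjugate gradient method\\
among Poisson-based elliptic solvers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $k$ Poisson solves, the conjugate gradient (CG) method solves
$-\nabla\cdot(A\nabla u)=f$, where $I\le A\le\kappa I$, with a relative error
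given by the Chebyshev bound. In one dimension, pointwise operations on the
coefficient do far better. We prove that in dimension two and higher the
Chebyshev bound is exactly the smallest worst-case error in three classes of
methods. These methods act on functions, not on a fixed grid, and may use bounded
parameters chosen with knowledge of the solution. The first class interleaves
$k-1$ multiplications by functions of the coefficient with arbitrary
coefficient-independent bounded linear operators. The second is linear in $f$
and uses $k$ rounds of constant-coefficient solves, after a free nonlinear
set-up made of such solves and pointwise operations. The third interleaves $k$
constant-coefficient solves with arbitrary continuous pointwise maps of linear
growth. For the first two classes the lower bound holds for two-valued scalar
coefficients. For the third it holds for one analytic matrix coefficient, and
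for two-valued scalar coefficients we prove that at most half of the solves can
be saved.
\end{abstract}

\section{Introduction}\label{sec:intro}
The conjugate gradient (CG) method can be run on a differential operator that
has not been discretized~\cite{daniel,gilles,malek}. When the Laplacian is the
preconditioner, it turns a variable-coefficient problem into a sequence of
Poisson solves and pointwise multiplications. Many other solvers are made of
the same ingredients, including the FFT-based methods for composite
materials~\cite{eyre,moulinec,zeman}. Fourier neural operators add nonlinear
pointwise maps~\cite{kovachki}.

In this paper, we ask whether these ingredients can be combined into something
faster than the CG method. We consider
\begin{equation}\label{eq:PDE}
-\nabla\cdot(A\nabla u)=-\nabla\cdot F\quad\text{on }\Omega,\qquad
u\in H^1_0(\Omega),
\end{equation}
where $\Omega\subset\R^d$ is a bounded Lipschitz domain, $d\ge2$,
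$F\in L^2(\Omega;\R^d)$, and $A$ is measurable and symmetric with
$I\le A\le\kappa I$ for some $\kappa>1$. Every right-hand side in
$H^{-1}(\Omega)$ has this form. Write $\|Y\|_A^2=\int_\Omega Y\cdot AY\,dx$.
After $k\ge1$ Poisson solves the CG iterate satisfies
\begin{equation}\label{eq:CGbound}
\|\nabla u-\nabla u_k\|_A\le\eps_k\|\nabla u\|_A,\qquad
\eps_k=\frac{2\rho(\kappa)^k}{1+\rho(\kappa)^{2k}},\qquad
\rho(\kappa)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},
\end{equation}
so that about $\frac12\sqrt\kappa\log(2/\epsilon)$ solves give accuracy
$\epsilon$.

To see why the question is not settled by the theory for matrices, take $d=1$,
which is the setting of Gilles and Townsend~\cite{gilles}. The solution of
$(au')'=F'$ with zero boundary values is given by
\[
u'=\frac{F-c}{a},\qquad c=\int\frac Fa\,dx\Big/\int\frac1a\,dx .
\]
Pointwise division and integration therefore give the exact answer for every
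$\kappa$. In any dimension, if $A=aI$ with $a$ smooth, then scaling by
$a^{-1/2}$ makes the preconditioned operator a compact perturbation of the
identity~\cite{concus}. A differential operator is not a black box, and a method
can profit from knowing its coefficient. There are three natural ways to try.

\begin{problem}
Can one gain by using other preconditioners, and by multiplying with other
functions of the coefficient? Our answer is no. For scalar coefficients with
values in $\{1,\kappa\}$, a method that interleaves $k-1$ such multiplications
with arbitrary coefficient-independent bounded linear operators has worst-case
error at least $\eps_k$ (see Theorem~\ref{thm:poly}).
\end{problem}

\begin{problem}
Can one gain by first computing information about the coefficient? Our answer is
no for the same coefficients. We allow a free nonlinear set-up made of pointwise
operations and constant-coefficient solves, followed by a stage that is linear
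in $F$. If that stage has $k$ rounds, each with any number of
constant-coefficient solves, then the worst-case error is at least $\eps_k$
(see Theorem~\ref{thm:linear}).
\end{problem}

\begin{problem}
Can one gain by applying nonlinear pointwise maps to the iterates? We give one
analytic matrix coefficient on which every such method with $k$
constant-coefficient solves has worst-case error at least $\eps_k$, even if it
is designed for that coefficient (see Corollary~\ref{cor:tensor}). For scalar
coefficients we prove the weaker bound $\eps_{2k}$
(see Theorem~\ref{thm:scalar}).
\end{problem}

The CG method belongs to all three classes, so the three bounds $\eps_k$ are
attained. In each class, bounded parameters such as step sizes may depend on the
input in any way. Coarse-space corrections and indefinite integration along
coordinate directions are free. The results concern methods that are defined on
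functions, and the hard inputs oscillate on scales that depend on the method.
They say nothing about a single fixed grid, or about methods such as algebraic
multigrid that build their nonlocal operators from the coefficient.

Krylov methods are known to be optimal, up to constant factors in the number of
steps, when the operator can only be accessed through
products~\cite{nemirovsky}. A recent result of this type for randomized
algorithms is in~\cite{derezinski}. These proofs rely on the operator being
unknown, whereas here $A$ is part of the input. The sharpness of the minimax
bound for the CG method itself is classical~\cite{greenbaum}, and the spectrum
of the preconditioned differential operator is studied in~\cite{gergelits}. Such
results only concern polynomials in one operator. Eyre and Milton~\cite{eyre}
reach the rate $\rho(\kappa)$ with a different iteration, and upper bounds for
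Fourier neural operators are obtained in~\cite{kovachki} by emulating an
iteration. We do not know of earlier lower bounds for the classes considered
here.

Our proofs adapt several known ideas. Section~\ref{sec:poly} uses the
symmetrization argument of the polynomial method in complexity
theory~\cite{beals,minsky}. The hard coefficients are
laminates~\cite{milton}. The passage from singular integrals to martingale
transforms through widely separated frequencies goes back to
Bourgain~\cite{bourgain} (see also~\cite{geiss}). Random inputs are used to
bound nonlinear first-order methods for random matrices in~\cite{celentano}.

Roughly speaking, we hide a parameter in the input so that the solution is a
rational function of it, while each step of a method raises the degree of its
response by at most one. The hidden parameter is either a local average of the
coefficient or the direction of a wave in $F$. To prevent a nonlinear map from
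detecting the direction, we superpose many weak waves, each of which masks the
others.

Section~\ref{sec:model} defines the methods. Sections~\ref{sec:poly},
\ref{sec:linear}, and~\ref{sec:nonlinear} answer Problems 1, 2, and 3,
respectively.

\section{The CG method and its competitors}\label{sec:model}
A \emph{field} is an element of $L^2(\Omega;\R^m)$ for some $m$, and a
\emph{gradient} is a field $\nabla v$ with $v\in H^1_0(\Omega)$. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and
norm. The class of measurable coefficients $A=aI$ with $a(x)\in\{1,\kappa\}$ is
denoted by $\A_2$.

\subsection{The CG method on gradients}
Let $B$ be measurable, symmetric, bounded, and uniformly positive definite. We
write $\Gamma_BF$ for the gradient of the solution to~\eqref{eq:PDE} with
coefficient $B$. The Poisson solve $\Gamma=\Gamma_I$ is the orthogonal
projection onto the gradients, and~\eqref{eq:PDE} reads
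$\Gamma A\nabla u=\Gamma F$. On gradients, $\Gamma A$ is self-adjoint with
spectrum in $[1,\kappa]$. The CG iterate is
\begin{equation}\label{eq:CG}
\nabla u_k=\sum_{j=0}^{k-1}\theta_j(\Gamma A)^j\Gamma F .
\end{equation}
The zeros of $1-t\sum_j\theta_jt^j$ lie in $[1,\kappa]$, so
$(\theta_0,\ldots,\theta_{k-1})$ stays in a compact set that depends only on $k$
and $\kappa$. The bound~\eqref{eq:CGbound} comes from
\begin{equation}\label{eq:cheb}
\eps_k=\min_{\deg p\le k-1}\ \max_{t\in[1,\kappa]}|1-tp(t)| .
\end{equation}

We identify solutions with the following estimate, valid for any vector field
$U$:
\begin{equation}\label{eq:stab}
\|\Gamma_BF-U\|\le C\bigl(\|U-\Gamma U\|+\|\Gamma(BU-F)\|\bigr).
\end{equation}
Here $C$ depends only on the bounds for $B$. Indeed, the gradient
$W=\Gamma_BF-\Gamma U$ satisfies
$\langle BW,W\rangle=\langle\Gamma(F-BU),W\rangle+\langle B(U-\Gamma U),W\rangle$.

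\subsection{Methods}
\begin{definition}\label{def:method}
A \emph{method} consists of a compact metric space $\Theta$, an arbitrary rule
that assigns a parameter $\theta\in\Theta$ to each input $(A,F)$, and a finite
list of steps. It starts with the fields $A$ and $F$. Each step stacks some of
the available fields into a field $X$ and creates one of the following:
\begin{description}
\item[Pointwise step:] The field $x\mapsto\sigma(x,X(x),\theta)$. The map
$\sigma$ is measurable in $x$ and jointly continuous in its other arguments, and
$|\sigma(x,y,\theta)|\le g(x)+C|y|$ for some $g\in L^2(\Omega)$.
\item[Nonlocal step:] The field $\M X$, where $\M$ is a bounded linear operator.
\end{description}
The last field $Y$ is the output, and it must be a gradient. The
\emph{worst-case error} on a class $\A$ of coefficients is
\begin{equation}\label{eq:err}
\sup\bigl\{\|Y-\nabla u\|_A:\ A\in\A,\ F\in L^2(\Omega;\R^d),\
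\|\nabla u\|_A\le1\bigr\}.
\end{equation}
\end{definition}

The rule for $\theta$ stands for inner products and line searches, and it may
even use the exact solution. The maps $\sigma$ and the operators $\M$ do not
change with the input. If $\A=\{A\}$, however, they can be designed for $A$.

We call a field a \emph{working field} if it is $F$ or is computed from a stack
that contains a working field. The other fields are \emph{set-up fields}. A
method is \emph{linear} if each new working field is either $\M X$ or
$C(x,S(x),\theta)X(x)$, where $X$ is a stack of working fields, $S$ is a stack of
set-up fields, and the matrix $C$ is bounded. The set-up of a linear method may
be nonlinear.

Two conventions in Definition~\ref{def:method} serve only to make the constants
exact. Suppose that a scheme is accurate only when $F$ is a gradient, and that
its output need not be a gradient. Applying $\Gamma$ before and after it gives a
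method in our sense, with two more Poisson solves and at most $\sqrt\kappa$ times
the error.

\subsection{Symbols and rounds}
Let $\xi$ be a unit vector. For a bounded, measurable, $1$-periodic function
$\psi$ with mean zero, set $\psi_N(x)=\psi(N\xi\cdot x)$. We say that $\M$ has
the \emph{symbol} $m(\cdot,\xi)\in L^\infty$ in the direction $\xi$ if
\begin{equation}\label{eq:symbol}
\|\M(\psi_NX)-\psi_N\,m(\cdot,\xi)X\|\to0\qquad\text{as }N\to\infty
\end{equation}
for every such $\psi$ and every field $X$. We call $\M$ \emph{regular} if it has
a symbol in every direction outside a finite union of hyperplanes through the
origin, and if it is either compact or bounded on $L^p$ for some $p>2$. For a
method with regular operators, a direction is \emph{generic} if it avoids all of
these hyperplanes.

\begin{lemma}\label{lem:symbol}
The operator $\Gamma_B$ is regular. Its symbol is $\xi\xi^T/(\xi\cdot B(x)\xi)$
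in every direction $\xi$.
\end{lemma}
\begin{proof}
Let $\Psi$ be a periodic primitive of $\psi$. For $g\in C_c^\infty(\Omega)$ we
have $\psi_Ng\xi=N^{-1}\nabla(\Psi_Ng)-N^{-1}\Psi_N\nabla g$, and hence
$(I-\Gamma)(\psi_Ng\xi)\to0$. For $G\in C_c^\infty(\Omega;\R^d)$ with
$G\cdot\xi=0$, the function $\nabla\cdot(\psi_NG)=\psi_N\nabla\cdot G$ tends to
zero weakly in $L^2$ and thus strongly in $H^{-1}$, and hence
$\Gamma(\psi_NG)\to0$. Both limits extend to $g,G\in L^2$ by density. Now
apply~\eqref{eq:stab} with $F=\psi_NX$ and
$U=\psi_N\xi(\xi\cdot X)/(\xi\cdot B\xi)$, noting that $\xi\cdot(BU-F)=0$.
Boundedness on $L^p$ for some $p>2$ is Meyers' estimate on a Lipschitz
domain~\cite{groger}.
\end{proof}

Compact operators are regular with symbol zero, since $\psi_NX$ tends to zero
weakly. Indefinite integration in $x_i$ is regular with symbol zero for
$\xi_i\ne0$, by an integration by parts. A Fourier multiplier that is even,
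homogeneous of degree zero, and smooth away from the origin is regular and is
its own symbol, by Plancherel's theorem and the Mikhlin multiplier theorem. Odd
multipliers, such as a single Riesz transform, are not regular.

A \emph{round} is a nonlocal step whose stack contains a working field and whose
symbol depends on $\xi$. All other steps are free. Since operators act on
stacks, one round can contain many solves. By~\eqref{eq:CG}, the CG method is a
linear method with $k$ rounds.

\subsection{Some approximation theory}
The first lemma converts a uniform approximation error into a least squares
error.

\begin{lemma}\label{lem:dual}
Let $K$ be a compact metric space, $K_0\subset K$ an infinite dense subset, and
$V$ a finite-dimensional space of real continuous functions on $K$. Suppose that
$0\le\delta<\min_{v\in V}\max_K|1-v|$.
\begin{enumerate}
\item[(a)] There is a signed measure $\mu$ with finite support in $K_0$ and total
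variation one that annihilates $V$ and has $\mu(K)>\delta$.
\item[(b)] There is a probability measure $\nu$ with finite support in $K_0$ such
that $\int(1-v)^2d\nu\ge\delta^2$ for all $v\in V$. The support can be taken to
have arbitrarily many points.
\end{enumerate}
\end{lemma}
\begin{proof}
The unit ball of the span of $1$ and $V$ is equicontinuous. Hence there is a
finite subset of $K_0$ on which the distance from $1$ to $V$ still exceeds
$\delta$. The Hahn--Banach theorem on this set gives (a). By the Cauchy--Schwarz
inequality, $\int(1-v)^2d|\mu|\ge\mu(K)^2>\delta^2$. We obtain (b) by mixing
$|\mu|$ with a small multiple of any finitely supported probability measure on
$K_0$.
\end{proof}

The second lemma extends~\eqref{eq:cheb} to several preconditioners. Its first
part is a version of the classical extremal property of Chebyshev rational
functions (see~\cite{borwein}). For positive definite quadratic forms $a$ and $b$
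on a plane, let $\kappa(a,b)=\max(a/b)/\min(a/b)$.

\begin{lemma}\label{lem:rational}
Let $a,b_1,\ldots,b_k$ be positive definite quadratic forms on $\R^2$. Set
$b=b_1\cdots b_k$ and $\varrho(a)=\prod_j\rho(\kappa(a,b_j))$.
\begin{enumerate}
\item[(a)] Every real homogeneous polynomial $q$ of degree $2k-2$ satisfies
\[
\max_{\xi\ne0}\Bigl|1-\frac{a(\xi)q(\xi)}{b(\xi)}\Bigr|\ge
\frac{2\varrho(a)}{1+\varrho(a)^2}.
\]
\item[(b)] If the eigenvalues of $a$ have ratio $\kappa_0>1$, then some rotation
$\tilde a$ of $a$ has $\varrho(\tilde a)\ge\rho(\kappa_0)^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume that $\varrho=\varrho(a)>0$ and, after a linear change of
variables, that $a(\xi)=|\xi|^2$. Put $\xi=(\cos\phi,\sin\phi)$ and
$\zeta=e^{2i\phi}$. Then $q$ is a real trigonometric polynomial in $\zeta$ of
degree at most $k-1$, and $b_j=c_j|\zeta-z_j|^2$ with
$|z_j|=\rho(\kappa(a,b_j))$. Let $\beta$ be the Blaschke product with zeros
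$z_1,\ldots,z_k$, normalized so that $\beta(0)=\varrho$, and set
\[
R=\frac{\beta+\beta^{-1}}{\varrho+\varrho^{-1}} .
\]
Since $b=\zeta^{-k}\prod_jc_j(\zeta-z_j)(1-\bar z_j\zeta)$, the function
$q_*=b(1-R)$ is a real trigonometric polynomial of degree at most $k$. Its
coefficient of $\zeta^{-k}$ vanishes because $R(0)=1$, so its degree is at most
$k-1$. On the unit circle, $R$ takes the values $\pm2\varrho/(1+\varrho^2)$
alternately at $2k$ points. If the inequality failed, then $q-q_*$ would change
sign $2k$ times around the circle, which its degree does not allow.

(b) Identify $\xi$ with $w\in\mathbb C$. Up to positive factors,
$b_j=|w+p_j\bar w|^2$ with $|p_j|<1$, and the rotations of $a$ are
$\tilde a=|w+z\bar w|^2$ with $|z|=\rho(\kappa_0)$. In the variable
$v=w+p_j\bar w$, the form $\tilde a$ is a multiple of
$|(1-z\bar p_j)v+(z-p_j)\bar v|^2$. Therefore
$\rho(\kappa(\tilde a,b_j))=|z-p_j|/|1-z\bar p_j|$. By Jensen's formula, the mean
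of its logarithm over $|z|=\rho(\kappa_0)$ is
$\log\max(\rho(\kappa_0),|p_j|)\ge\log\rho(\kappa_0)$. Summing over $j$ gives the
result.
\end{proof}

We also use penalties. Let $Q$ and $Q'$ be nonnegative quadratic polynomials on
a finite-dimensional space, with $Q'(0)=0$ and $Q+Q'$ coercive. Then
\begin{equation}\label{eq:penalty}
\min\,(Q+\Lambda^2Q')\to\min\{Q:\ Q'=0\}\qquad\text{as }\Lambda\to\infty,
\end{equation}
because the minimizers stay bounded and $Q'$ vanishes at their limit points.

\section{Methods with arbitrary preconditioners}\label{sec:poly}
In this section we count multiplications by functions of the coefficient. The
operators between them need not be regular, and they may depend on $\theta$.

\begin{theorem}\label{thm:poly}
Let $d\ge2$ and let $\Theta$ be a compact metric space. Let
$\M_0(\theta),\ldots,\M_{k-1}(\theta)$ be bounded linear operators between spaces
of fields that are norm-continuous in $\theta\in\Theta$, and let
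$C_1,\ldots,C_{k-1}$ be matrix-valued functions on $\{1,\kappa\}$. Suppose that,
for some rule $\theta=\theta(a,F)$, the field
\begin{equation}\label{eq:poly}
Y_\theta=\M_{k-1}(\theta)\,C_{k-1}(a)\cdots\M_1(\theta)\,C_1(a)\,\M_0(\theta)F
\end{equation}
is always a gradient. Then its worst-case error~\eqref{eq:err} on $\A_2$ is at
least $\eps_k$.
\end{theorem}
\begin{proof}
Fix $0\le\delta<\eps_k$. Take $\mu$ from Lemma~\ref{lem:dual}(a) with
$K=K_0=[1,\kappa]$ and $V=\{tp(t):\deg p\le k-1\}$. Let $T$ be a random variable
whose law is proportional to $t\,d|\mu|(t)$, and let $g=\pm1$ be the sign of
$\mu$. Then
\begin{equation}\label{eq:orth}
\E[g(T)p(T)]=0\quad\text{for }\deg p\le k-1,\qquad
\E[g(T)/T]=\mu(K)\,\E[1/T].
\end{equation}

Cut $\Omega$ by hyperplanes $x_1=\text{const}$ into slabs
$\Omega_1,\ldots,\Omega_n$ of equal volume. Let $T_1,\ldots,T_n$ be independent
copies of $T$, and set $t(x)=T_j$ on $\Omega_j$. Cut each slab in the same way
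into strips of width at most $h$. Given $t$, choose $a\in\{1,\kappa\}$
independently on each strip with mean $t$. Finally, let $F=r(Nx_2)e_2$, where $r$
is a square wave with values $\pm1$ and mean zero. We write $o(1)$ for a quantity
that tends to zero in probability when $h\to0$, then $N\to\infty$, and then
$n\to\infty$.

We first find the solution. By Kolmogorov's inequality, $a-t$ has a primitive
$H(x_1)$ with $\max|H|\to0$ in probability as $h\to0$. Let
$\nabla^\perp=(-\partial_2,\partial_1,0,\ldots,0)$. For smooth $w$ we have
$(a-t)we_2=\nabla^\perp(Hw)-H\nabla^\perp w$, and the first term is divergence
free. By density,
\begin{equation}\label{eq:divfree}
\|\Gamma((a-t)we_2)\|\to0\quad\text{in probability as }h\to0,\qquad
w\in L^2(\Omega).
\end{equation}
Likewise, $a-t$ tends to zero weakly. For fixed $n$ there are finitely many
functions $t$, so Lemma~\ref{lem:symbol} gives $\|(I-\Gamma)(F/t)\|=o(1)$. It
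follows from~\eqref{eq:stab} and~\eqref{eq:divfree} that
$\|\nabla u-F/t\|=o(1)$. Set $\Phi=g(t)F/t$ and $J=|\Omega|\,\E[1/T]$. The law of
large numbers gives
\begin{equation}\label{eq:three}
\|\nabla u\|_A^2=J+o(1),\qquad\|\Phi\|_A^2=J+o(1),\qquad
\langle a\nabla u,\Phi\rangle=\mu(K)J+o(1).
\end{equation}

We next show that the output is almost orthogonal to $\Phi$. Fix $\theta$, and
let $y_j$ be the mean of $Y_\theta\cdot F$ over $\Omega_j$. Every function on
$\{1,\kappa\}$ is affine, so $y_j$ is a polynomial of degree at most $k-1$ in the
values of $a$ on the strips. For the same reason, $\E[y_jy_l\mid t]$ is a
polynomial in $T_1,\ldots,T_n$ of total degree at most $2k-2$. If $j\ne l$, then
each of its monomials has degree at most $k-1$ in $T_j$ or in $T_l$.
By~\eqref{eq:orth}, $\E[g(T_j)g(T_l)y_jy_l]=0$. Therefore
\[
\E\,\langle Y_\theta,g(t)F\rangle^2=\frac{|\Omega|^2}{n^2}\sum_{j=1}^n\E\,y_j^2
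\le\frac{|\Omega|}{n}\,\E\|Y_\theta\|^2\le\frac Cn ,
\]
where $C$ is independent of $\theta$, $n$, $N$, and $h$. The map
$\theta\mapsto Y_\theta$ has a modulus of continuity that is independent of $a$
and $N$. Using a finite net in $\Theta$, we conclude that
$\sup_\theta|\langle Y_\theta,g(t)F\rangle|=o(1)$.

If $Y_\theta$ is a gradient, then~\eqref{eq:divfree} shows that, uniformly in
$\theta$,
\[
\langle aY_\theta,\Phi\rangle=\langle Y_\theta,g(t)F\rangle+
\langle Y_\theta,\Gamma((a-t)\Phi)\rangle=o(1).
\]
With~\eqref{eq:three} and the Cauchy--Schwarz inequality, this gives
$\|Y_\theta-\nabla u\|_A\ge(\mu(K)-o(1))\|\nabla u\|_A$. Thus there is an input
for which every gradient $Y_\theta$ has relative error greater than $\delta$. We
rescale $F$ so that $\|\nabla u\|_A=1$ and let $\delta\to\eps_k$.
\end{proof}

By Horner's rule, the CG iterate~\eqref{eq:CG} has the form~\eqref{eq:poly}.
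Since the fields in~\eqref{eq:poly} can have any number of components, the
theorem covers any combination of Fourier, wavelet, multigrid, or learned linear
preconditioners that are bounded on fields and do not depend on $a$.

\section{Linear methods with a nonlinear set-up}\label{sec:linear}
A method that computed the local average $t$ during its set-up could divide by
it, and would not be polynomial in $a$. We now show that regular operators
cannot find $t$. We begin with a limit that is also used in
Section~\ref{sec:nonlinear}.

\subsection{Separated scales}\label{sec:scales}
Fix a method with regular operators. Consider \emph{levels} $j=1,\ldots,L$, each
with a generic direction $\xi_j$ and a partition of $[0,1)$ into finitely many
intervals. A \emph{multiscale field} is a function $X(x,s)$ in
$L^2(\Omega\times[0,1)^L)$ that is constant in $s$ on each product of these
intervals. Its norms include integration over $s$. Let $\E_j$ be the average over
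$s_{j+1},\ldots,s_L$, and let $\D_j=\E_j-\E_{j-1}$. If $\M$ has the symbol $m$, we
define
\begin{equation}\label{eq:limit}
\hM X=\M\,\E_0X+\sum_{j=1}^Lm(x,\xi_j)\,\D_jX .
\end{equation}
The \emph{limit method} acts on multiscale fields. It has the same pointwise
steps, and each $\M$ is replaced by $\hM$. Note that $\hG X=X$ implies that
$\D_jX$ is parallel to $\xi_j$ for each $j$.

For frequencies $N=(N_1,\ldots,N_L)$, we extend $X$ periodically in $s$ and set
\[
X^N(x)=X(x,N_1\xi_1\cdot x,\ldots,N_L\xi_L\cdot x).
\]

\begin{lemma}\label{lem:transfer}
Suppose that a method with regular operators has worst-case error $\epsilon$ on
$\A$. Let $A$, $F$, and $U$ be multiscale fields such that $A^N\in\A$ for all $N$
and
\begin{equation}\label{eq:limitPDE}
\hG U=U,\qquad\hG(AU-F)=0,\qquad\|U\|_A=1 .
\end{equation}
Then, for some $\theta\in\Theta$, the output $Y$ of the limit method on $(A,F)$
satisfies $\hG Y=Y$ and $\|Y-U\|_A\le\epsilon$.
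\end{lemma}
\begin{proof}
We claim that, along one sequence of frequency vectors $N$,
\begin{equation}\label{eq:sample}
\|\M X^N-(\hM X)^N\|\to0,\qquad\int_\Omega w^N\,dx\to\iint w\,ds\,dx
\end{equation}
for all multiscale fields $X$, all integrable $w$ that are constant in $s$ on the
same cells, and all $\M$ among $\Gamma$ and the operators of the method. Indeed,
$\D_jX$ is a finite sum of terms $\psi(s_j)G(x,s_1,\ldots,s_{j-1})$, where $\psi$
has mean zero. Once $N_1,\ldots,N_{j-1}$ are fixed, so is the field $G^N$,
and~\eqref{eq:symbol} applies as $N_j\to\infty$. Similarly,
$\int(\D_jw)^Ndx\to0$. By choosing $N_1,\ldots,N_L$ in turn, we can meet any
tolerance for finitely many $X$ and $w$. There are finitely many cells, so the
map $X\mapsto X^N$ is bounded in $L^1$ and $L^2$ uniformly in $N$. The claim
follows by a diagonal argument over countable dense sets.

By~\eqref{eq:stab}, \eqref{eq:limitPDE}, and~\eqref{eq:sample}, we have
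$\|\Gamma_{A^N}F^N-U^N\|\to0$. Hence there are scalars $\lambda_N\to1$ such that
the solution for the input $(A^N,\lambda_NF^N)$ has energy norm one. Let
$\theta_N$ be the parameter assigned to this input. After passing to a
subsequence, $\theta_N\to\theta$.

Let $X_N$ be a field computed by the method on this input, and let $X$ be the
corresponding field of the limit method with parameter $\theta$. We show by
induction that $\|X_N-X^N\|\to0$. Nonlocal steps preserve this property
by~\eqref{eq:sample}. For a pointwise step, fix a cell $c$. Consider the field
that equals $X_N$ where $(N_j\xi_j\cdot x)_j\in c$ modulo one, and equals
$X(\cdot,c)$ elsewhere. It converges to $X(\cdot,c)$ in $L^2(\Omega)$. The map
$(X,\theta)\mapsto\sigma(\cdot,X,\theta)$ is continuous into $L^2(\Omega)$ by
dominated convergence. Applying it and summing over the cells completes the
induction.

The outputs $Y_N$ are gradients with error at most $\epsilon$, so the result
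follows from~\eqref{eq:sample}.
\end{proof}

\subsection{The lower bound}
\begin{theorem}\label{thm:linear}
Let $d\ge2$. Every linear method with regular operators and at most $k$ rounds
has worst-case error at least $\eps_k$ on $\A_2$.
\end{theorem}
\begin{proof}
Let $\epsilon$ be the worst-case error, and fix $0\le\delta<\eps_k$. By
Lemma~\ref{lem:dual}(b), there are $\ell\ge k+2$ points $t_i\in(1,\kappa)$ and
weights $\nu_i>0$ with sum one such that
\begin{equation}\label{eq:nu}
\sum_i\nu_i(1-t_ip(t_i))^2\ge\delta^2\qquad\text{for }\deg p\le k-1 .
\end{equation}
Choose orthogonal generic directions $\xi_*$ and $\tau$. We use four levels, with
directions $\xi_*,\tau,\tau,\xi_*$. The variable $s_1$ selects an index
$i\in\{1,\ldots,\ell\}$ uniformly. The variables $s_2$ and $s_3$ select signs $r$
and $r'$ with mean zero. We set $a=\kappa$ if $s_4<(t_i-1)/(\kappa-1)$ and $a=1$
otherwise, so that $\E_3a=t_i$. With $\Lambda>0$, $c=(\ell/|\Omega|)^{1/2}$, and
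$\alpha_i=(\nu_it_i)^{1/2}$, let
\[
F=c\,\bigl(\alpha_ir+\Lambda(a-t_i)r'\bigr)\tau,\qquad
U=\frac{c\,\alpha_ir}{t_i}\,\tau .
\]
The field $U=\D_2U$ is parallel to $\tau$, and $aU-F=\D_4(aU-F)$ is orthogonal to
$\xi_*$. Also, $\|U\|_A^2=\sum_i\nu_i=1$. Thus~\eqref{eq:limitPDE} holds, and we
take $\theta$ and $Y$ from Lemma~\ref{lem:transfer}.

Every set-up field is a function of $x$ and $a$ alone. Pointwise steps clearly
preserve this property. If $X$ has it, then $\D_2X=\D_3X=0$, and so
\[
\hM X=\M\,\E_0X+m(x,\xi_*)(X-\E_0X)
\]
has it too. The set-up therefore learns nothing about $i$.

Now let $V=V(x,i,a)$. By~\eqref{eq:limit},
\[
\hM(rV)=r\bigl[m(x,\xi_*)V+(m(x,\tau)-m(x,\xi_*))\,\E_3V\bigr],
\]
where
\[
\E_3V=\frac{(\kappa-t_i)V(x,i,1)+(t_i-1)V(x,i,\kappa)}{\kappa-1}.
\]
The same formula holds with $r'$ in place of $r$. Hence a round multiplies the
pair $(V(x,i,1),V(x,i,\kappa))$ by a matrix that is affine in $t_i$. Every other
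step on working fields multiplies it by a matrix that does not depend on $i$.
Let $p(x,t,a)$ and $q(x,t,a)$ be the $\tau$-components of the results of applying
all these matrices to $V=\tau$ and to $V=a\tau$. They are polynomials in $t$ of
degree at most $k$. By linearity,
\[
\tau\cdot Y=c\,\bigl(\alpha_ir\,p+\Lambda r'(q-t_ip)\bigr)\big|_{t=t_i}.
\]
Since $\hG Y=Y$, we have $\tau\cdot\D_4Y=0$. Both values of $a$ occur for each
$i$, so $p$ and $q$ do not depend on $a$. Keeping only the $\tau$-component of the
error, and using $t_i\ge1$, we find that
\[
\epsilon^2\ge\min_{\deg p,\,\deg q\le k}\ \sum_i
\Bigl[\nu_i(1-t_ip(t_i))^2+\Lambda^2(q(t_i)-t_ip(t_i))^2\Bigr].
\]
Let $\Lambda\to\infty$. By~\eqref{eq:penalty}, we may impose $q(t_i)=t_ip(t_i)$
for all $i$. As $\ell\ge k+2$, this forces $q=tp$ and $\deg p\le k-1$.
Now~\eqref{eq:nu} gives $\epsilon\ge\delta$.
\end{proof}

The proof needs a second direction $\tau$, which explains why the conclusion
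fails when $d=1$.

\section{Nonlinear methods}\label{sec:nonlinear}
We now allow nonlinear pointwise steps on the working fields. Such steps could
recover $t_i$ in the last proof by dividing one working field by another, so a
different input is needed. We say that a method is \emph{based on
$B_1,\ldots,B_k$} if its operators are regular, it has $k$ rounds, and the $j$th
round applies $\Gamma_{B_j}$ to one or more vector fields. The $B_j$ may vary with
$x$. Only the symbols of these solves enter the proofs.

\subsection{Linearization by superposition}
Fix generic directions $\xi_1,\ldots,\xi_\ell$, not necessarily distinct, and
amplitudes $w_1,\ldots,w_\ell\in L^\infty(\Omega;\R^d)$. We use $n$ blocks of
$\ell$ levels, ordered lexicographically. Level $(b,i)$ has direction $\xi_i$ and
selects a sign $r_{b,i}$ with mean zero. One last level, with a generic direction
$\xi_*$, selects a sign $r_*$ with mean zero. We take a coefficient $A(x,r_*)$
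that does not depend on $n$, and
\begin{equation}\label{eq:waves}
F=\frac1{\sqrt n}\sum_{b=1}^n\sum_{i=1}^\ell r_{b,i}\,w_i .
\end{equation}
For $0\le j\le k$, consider the following nested spaces of functions of $\xi$:
\[
\mathcal R_j(x)=\Bigl\{\frac{P(\xi)}{(\xi\cdot B_1(x)\xi)\cdots(\xi\cdot B_j(x)\xi)}:
\ P\text{ is a homogeneous polynomial of degree }2j\Bigr\}.
\]
The next lemma says that, after averaging over the other waves, the response to
each wave is linear and has a symbol in $\mathcal R_k$.

\begin{lemma}\label{lem:linearize}
Consider a method based on $B_1,\ldots,B_k$, and parameters
$\theta_n\to\theta$. Let $Y$ be the output of the limit method
on~\eqref{eq:waves} with parameter $\theta_n$, and set $y_{b,i}=\E_0(r_{b,i}Y)$.
Then there are $d\times d$ matrices $Z_b(x,\xi)$, depending on $n$ and with
entries in $\mathcal R_k(x)$, such that
\begin{equation}\label{eq:linearize}
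\sum_{b,i}\bigl\|y_{b,i}-n^{-1/2}Z_b(\cdot,\xi_i)w_i\bigr\|^2\to0
\qquad\text{as }n\to\infty .
\end{equation}
\end{lemma}
\begin{proof}
Constants in this proof do not depend on $n$ or $b$. We use Burkholder's
inequality~\cite{burkholder}, which states that
$\|\sum_jc_j\D_jX\|_{L^4}\le C\max_j|c_j|\,\|X\|_{L^4}$ for scalars $c_j$, with $C$
independent of the number of levels. We apply it entrywise for each $x$. By
orthogonality, the operators $\hM$ are bounded on $L^2$ uniformly in $n$.

\emph{Smooth steps.} Suppose first that each $\sigma$ is independent of $\theta$
and has first and second derivatives in $y$ that are bounded uniformly in $x$ and
$y$. Fix $b$. For a field $X$ of the limit method, let $X^0$ be the field that is
obtained when block $b$ is deleted from the sum in~\eqref{eq:waves}. It does not
depend on the signs of block $b$. We claim that
\begin{equation}\label{eq:expand}
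X=X^0+n^{-1/2}V+R,\qquad V=\sum_ir_{b,i}\,W(\xi_i)w_i,\qquad\|R\|\le C/n .
\end{equation}
Here $W(\xi)=W(x,s,\xi)$ is a matrix that does not depend on the signs of block
$b$ and satisfies $\|W(\xi_i)\|_{L^4}\le C$. Its entries lie in $\mathcal R_j(x)$,
where $j$ is the number of rounds so far.

The claim holds for $F$ with $W=I$, and for set-up fields with $W=0$. For a
pointwise step, Taylor's theorem gives
\[
\bigl|\sigma(x,X)-\sigma(x,X^0)-n^{-1/2}\partial_y\sigma(x,X^0)V\bigr|
\le C|R|+C|V|^2/n .
\]
So~\eqref{eq:expand} is preserved, with $W$ replaced by
$\partial_y\sigma(x,X^0)W$. For a nonlocal step, let $\E_{<b}$ be the average over
block $b$ and all later levels. If $G$ does not depend on block $b$,
then~\eqref{eq:limit} gives
\[
\hM(r_{b,i}G)=r_{b,i}\bigl[m(x,\xi_i)\,\E_{<b}G+\mathcal TG\bigr],
\]
where $\mathcal T$ is the part of the sum in~\eqref{eq:limit} over the levels
after block $b$. The operator $\mathcal T$ does not depend on $i$.
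So~\eqref{eq:expand} is preserved, with $W(\xi)$ replaced by
$m(x,\xi)\E_{<b}W(\xi)+\mathcal TW(\xi)$, and the $L^4$ bound follows from
Burkholder's inequality. If $m$ does not depend on $\xi$, the entries stay in the
same space. In the $j$th round they pass from $\mathcal R_{j-1}(x)$ to
$\mathcal R_j(x)$, by Lemma~\ref{lem:symbol}. This proves the claim.

Apply~\eqref{eq:expand} to the output and set $Z_b=\E_0W$. Block $b$ then
contributes at most $\|R\|^2\le C/n^2$ to~\eqref{eq:linearize}, and the total is at
most $C/n$.

\emph{General steps.} Call a family of fields \emph{tight} if, for every
$\eta>0$, there is an $H$ such that each member is the sum of a field bounded by
$H$ and a field of norm at most $\eta$. This is uniform integrability of the
squares. Compact sets are tight, and so are bounded sets in $L^p$ for $p>2$.

As $n$ varies, each field of the limit method forms a tight family. The inputs
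are bounded in $L^4$, by Khintchine's inequality. Pointwise steps preserve
tightness, by the growth bound on $\sigma$. So does $\hM$, because it maps
uniformly bounded fields to a tight family, by the regularity of $\M$ and
Burkholder's inequality.

Consider a pointwise step with argument $X$ and growth bound $g+C|y|$. Define
$\tilde\sigma(x,\cdot)=0$ if $g(x)>H$. Otherwise, let $\tilde\sigma(x,\cdot)$ be
obtained by setting $\sigma(x,\cdot,\theta)$ to zero for $|y|>H+1$ and mollifying
at a scale $h\le1$. Then $\tilde\sigma$ is smooth in the above sense. On the set
where $g>H$ or $|X|>H$, both maps are bounded by $g+C|X|+C$. By tightness, the
norm of this function on that set is small for large $H$, uniformly in $n$.
Elsewhere, the two maps differ by at most
$\sup_{|y|\le H}|\sigma(x,y,\theta_n)-\tilde\sigma(x,y)|$. This is bounded, and
it tends to zero for almost every $x$ as $n\to\infty$ and $h\to0$. Hence
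\[
\limsup_{n\to\infty}\|\sigma(\cdot,X,\theta_n)-\tilde\sigma(\cdot,X)\|
\]
can be made as small as we like.

Given $\eta>0$, we choose the maps $\tilde\sigma$ from the last step to the
first. Each tolerance is taken small compared with the Lipschitz constants of
the later steps, which have already been chosen. This gives a list of smooth
steps with the same rounds, whose output is within $\eta$ of $Y$ for all large
$n$. By Bessel's inequality and the smooth case, the sum in~\eqref{eq:linearize}
can be made at most $4\eta^2$ for all large $n$. Since $\eta$ is arbitrary, the
result follows.
\end{proof}

\subsection{Matrix coefficients}
For a plane $\Pi\subset\R^d$ through the origin, let $\kappa_j(x,\Pi)$ be the
quantity $\kappa(a,b)$ for the forms $\xi\cdot A(x)\xi$ and $\xi\cdot B_j(x)\xi$
on $\Pi$. The following bound holds for each individual coefficient.

\begin{theorem}\label{thm:tensor}
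Let $d\ge2$ and fix $A$. Suppose that a method based on $B_1,\ldots,B_k$ has
worst-case error $\epsilon$ on $\{A\}$. Then, for almost every $x\in\Omega$ and
every plane $\Pi$,
\[
\epsilon\ge\frac{2\varrho}{1+\varrho^2},\qquad
\varrho=\prod_{j=1}^k\rho\bigl(\kappa_j(x,\Pi)\bigr).
\]
\end{theorem}
\begin{proof}
For almost every $x_0$, the value of $(A,B_1,\ldots,B_k)$ at $x_0$ lies in the
essential range of this function. Fix such an $x_0$. Since $\varrho$ is
continuous in $\Pi$, we may assume that all but finitely many lines in $\Pi$ are
generic. We may also assume that $\varrho>0$. For $\xi\in\Pi$, set
$a(\xi)=\xi\cdot A(x_0)\xi$ and $b(\xi)=\prod_j\xi\cdot B_j(x_0)\xi$, and fix
$0\le\delta<2\varrho/(1+\varrho^2)$. By Lemmas~\ref{lem:rational}(a)
and~\ref{lem:dual}(b), there are at least $2k+2$ pairwise nonparallel generic
directions $\xi_i\in\Pi$, and weights $\nu_i>0$ with sum one, such that
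\begin{equation}\label{eq:nu2}
\sum_i\nu_i\Bigl(1-\frac{a(\xi_i)q(\xi_i)}{b(\xi_i)}\Bigr)^2\ge\delta^2
\end{equation}
for all homogeneous polynomials $q$ of degree $2k-2$ on $\Pi$.

Let $\Omega_0\subset\Omega$ have positive measure, and let
$\chi=|\Omega_0|^{-1/2}\mathbf 1_{\Omega_0}$. Set $a_i(x)=\xi_i\cdot A(x)\xi_i\ge1$,
and let $\xi_i^\perp\in\Pi$ be a unit vector orthogonal to $\xi_i$.
In~\eqref{eq:waves} we use each direction twice per block, with amplitudes
\[
w_i=\chi\sqrt{\nu_ia_i}\,\xi_i,\qquad w_i'=\Lambda\chi\,\xi_i^\perp ,
\]
and we mark the quantities for the second copy with a prime. The field
\begin{equation}\label{eq:U}
U=\frac{\chi}{\sqrt n}\sum_{b,i}r_{b,i}\sqrt{\nu_i/a_i}\;\xi_i
\end{equation}
satisfies~\eqref{eq:limitPDE}. For each $n$ we take $\theta_n$ and $Y$ from
Lemma~\ref{lem:transfer}, and we pass to a subsequence along which $\theta_n$
converges. Since $\hG Y=Y$, the fields $y_{b,i}$ and $y_{b,i}'$ are parallel to
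$\xi_i$. Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{b,i}\int_\Omega a_i\Bigl[\bigl(\xi_i\cdot y_{b,i}
-n^{-1/2}\chi\sqrt{\nu_i/a_i}\bigr)^2+(\xi_i\cdot y_{b,i}')^2\Bigr]dx\le\epsilon^2 .
\end{equation}

For a matrix function $Z(\xi)$, write $Z_i=Z(\xi_i)$ and
\[
Q_x(Z)=\sum_i\nu_i\bigl(1-a_i(x)\,\xi_i\cdot Z_i\xi_i\bigr)^2,
\]
\[
Q'(Z)=\sum_i\bigl[(\xi_i\cdot Z_i\xi_i^\perp)^2+(\xi_i^\perp\cdot Z_i\xi_i)^2
+(\xi_i^\perp\cdot Z_i\xi_i^\perp)^2\bigr].
\]
We insert Lemma~\ref{lem:linearize} into~\eqref{eq:bessel} and into the
identities $\xi_i^\perp\cdot y_{b,i}=\xi_i^\perp\cdot y_{b,i}'=0$. For fixed
$\Lambda$ and $\Omega_0$, this gives
\[
\frac1n\sum_{b=1}^n\frac1{|\Omega_0|}\int_{\Omega_0}
\bigl[Q_x(Z_b)+\Lambda^2Q'(Z_b)\bigr]dx\le\epsilon^2+o(1)\qquad\text{as }n\to\infty .
\]

Only the compression of $Z_b$ to $\Pi$ appears here. It has the form
$P(\xi)/\prod_j\xi\cdot B_j(x)\xi$, where $P$ is a $2\times2$ matrix of
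homogeneous polynomials of degree $2k$ on $\Pi$. The values $P(\xi_i)$ determine
$P$, so $Q_x+\Lambda^2Q'$ is coercive in $P$. Its minimum over $P$ is therefore a
continuous function of $(A(x),B_1(x),\ldots,B_k(x))$. By the choice of $x_0$, we
can choose $\Omega_0$ so that these matrices are uniformly as close as we like
to their values at $x_0$. Hence
\[
\epsilon^2\ge\min_P\,\bigl[Q_{x_0}(P/b)+\Lambda^2Q'(P/b)\bigr].
\]
Let $\Lambda\to\infty$. By~\eqref{eq:penalty}, we may impose $Q'(P/b)=0$. The
entries of $P(\xi)\xi^\perp$ and $P(\xi)^T\xi^\perp$ are then homogeneous of
degree $2k+1$ and vanish on $2k+2$ lines, so they vanish identically. Each row
of $P$ is thus a polynomial multiple of $\xi^T$, and each column is a polynomial
multiple of $\xi$. It follows that $P=q(\xi)\xi\xi^T$ with $q$ homogeneous of
degree $2k-2$. Now~\eqref{eq:nu2} gives $\epsilon\ge\delta$.
\end{proof}

For Poisson solves, we may choose $\Pi$ to contain extreme eigenvectors of
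$A(x)$. The theorem then gives the Chebyshev bound with $\kappa$ replaced by the
essential supremum of the condition number of $A(x)$. If the axes of $A$ rotate,
then no other choice of constant-coefficient solves does better.

\begin{corollary}\label{cor:tensor}
Let $d\ge2$ and
\[
A(x)=I+(\kappa-1)v(x)v(x)^T,\qquad v(x)=(\cos\omega x_1,\sin\omega x_1,0,\ldots,0)^T,
\]
where $\omega x_1$ ranges over an interval of length greater than $\pi$ on
$\Omega$. For every $k\ge1$, the smallest worst-case error on $\{A\}$ among
methods based on $k$ constant matrices is $\eps_k$. It is attained by the CG
method.
\end{corollary}
\begin{proof}
Let $\Pi$ be the $x_1x_2$-plane. On $\Pi$, the forms $\xi\cdot A(x)\xi$ run
through all rotations of a form with eigenvalue ratio $\kappa$. By
Lemma~\ref{lem:rational}(b), we have $\varrho\ge\rho(\kappa)^k$ at some point of
$\Omega$. Since $\varrho$ is continuous in $x$, Theorem~\ref{thm:tensor} gives the
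lower bound. The upper bound is~\eqref{eq:CGbound}.
\end{proof}

\subsection{Scalar coefficients}
Theorem~\ref{thm:tensor} gives no information about Poisson solves for one fixed
scalar coefficient. A method for the whole class $\A_2$, however, must also
handle fine laminates, and these behave like matrix coefficients.

\begin{theorem}\label{thm:scalar}
Let $d\ge2$. For any fixed $B_1,\ldots,B_k$, every method based on
$B_1,\ldots,B_k$ has worst-case error at least $\eps_{2k}$ on $\A_2$.
\end{theorem}
\begin{proof}
Let $a=\kappa$ if $r_*=1$ and $a=1$ otherwise. The arithmetic and harmonic means
of $a$ are $a_+=(\kappa+1)/2$ and $a_-=2\kappa/(\kappa+1)$. Set
\[
P_*=\xi_*\xi_*^T,\qquad A_*=a_-P_*+a_+(I-P_*).
\]
The eigenvalue ratio of $A_*$ is $\kappa_*=(\kappa+1)^2/(4\kappa)$, and
$\rho(\kappa_*)=\rho(\kappa)^2$.

Fix $x_0$ such that $(B_1(x_0),\ldots,B_k(x_0))$ lies in the essential range, and
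a plane $\Pi$ in which all but finitely many lines are generic. Let $\eta>0$. By
Lemma~\ref{lem:rational}(b) and continuity, there is a generic $\xi_*\in\Pi$ for
which the number $\varrho$ of Theorem~\ref{thm:tensor}, formed with $A_*$ at
$x_0$, is at least $\rho(\kappa)^{2k}-\eta$.

Take $F$ as in the proof of that theorem with $A_*$ in place of $A$, and call the
field~\eqref{eq:U} $U_*$. Define
\[
U=U_*+(a_-/a-1)P_*U_* .
\]
The field $U-U_*$ has mean zero over the last level and is parallel to $\xi_*$.
The field $aU-A_*U_*=(a-a_+)(I-P_*)U_*$ has mean zero over the last level and is
orthogonal to $\xi_*$. Moreover, $\|U\|_{aI}=\|U_*\|_{A_*}=1$.
Thus~\eqref{eq:limitPDE} holds for $A=aI$.

Take $Y$ from Lemma~\ref{lem:transfer}. Let $G=Y-U$, and let $\bar G$ be its mean
over the last level. Since $\hG G=G$, the field $(I-P_*)G$ does not depend on
$r_*$. Applying the Cauchy--Schwarz inequality to $P_*G$, we obtain
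\[
\epsilon^2\ge\|G\|_{aI}^2\ge a_-\|P_*\bar G\|^2+a_+\|(I-P_*)\bar G\|^2
=\|\bar G\|_{A_*}^2 ,
\]
where $\epsilon$ is the worst-case error. The mean of $U$ over the last level is
$U_*$, so Bessel's inequality gives~\eqref{eq:bessel} with
$a_i=\xi_i\cdot A_*\xi_i$. Lemma~\ref{lem:linearize} allows the coefficient to
depend on $r_*$, and the rest of the proof of Theorem~\ref{thm:tensor} applies
without change. Hence $\epsilon\ge2\varrho/(1+\varrho^2)$, and we let $\eta\to0$.
\end{proof}

Theorem~\ref{thm:scalar} applies to neural operators whose layers consist of
Poisson solves, finite-rank Fourier multipliers, and Lipschitz activations, and
whose output is a gradient. Whatever their width and weights, they need at least
$\operatorname{arccosh}(1/\epsilon)/(2\log(1/\rho(\kappa)))$ layers of Poisson
solves to reach worst-case error $\epsilon<1$ on $\A_2$. For large $\kappa$ and
small $\epsilon$, this is about $\frac14\sqrt\kappa\log(2/\epsilon)$.

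\section*{Conclusion}
In dimension two and higher, the Chebyshev bound is a limit on a much larger
family of solvers than Krylov methods. For two-valued scalar coefficients it
cannot be improved by coefficient-independent preconditioners, or by a nonlinear
set-up made of pointwise steps and regular operators. For matrix coefficients it
cannot be improved by nonlinear pointwise steps between constant-coefficient
solves. One gap remains. For nonlinear methods with Poisson solves and scalar
coefficients, we have only shown that the smallest worst-case error lies between
$\eps_{2k}$ and $\eps_k$. We do not know whether such methods can save a factor
of two.

\end{document}
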